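# The number of regularized Lagrangian subproblems needed to relax exponentially many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relax-and-cut methods dualize a few constraints at a time, out of a family whose size $n$ may be exponential in the number $m$ of variables. We determine how many Lagrangian subproblems this requires when the variables lie in the unit cube and each subproblem may carry a separable concave regularization. The target is a point of the convexified domain that violates each constraint by at most a fraction $\varepsilon$ of its largest violation on the cube. On every feasible convex problem, a dynamic level method with any exact separation oracle reaches this target after $O(\sqrt m\,\varepsilon^{-1}\log^{3/2}(m/\varepsilon))$ subproblems, whatever the number of constraints and their coefficients. For fixed $\varepsilon$, every method needs $\Omega(\sqrt m/\log^2m)$ subproblems in the worst case, even if it is randomized and knows all the constraints. For affine constraints and fixed $\varepsilon$, the exact order is $\min\{\log n,\sqrt m\}$, up to factors polylogarithmic in $m$. Separation calls and master problems are not counted.

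## 1. Introduction

Let $I=[0,1]^m$ and $L=\{1,\dots,n\}$. The problem under study is

$$
\max\ C(p)\quad\text{subject to}\quad p\in Q\subseteq I,\qquad g_j(p)\le0,\ \ j\in L, \tag{1}
$$

where $Q$ is compact, $C$ is concave, each $g_j$ is convex, and all these functions are continuous on $I$. After scaling, this includes mixed-integer linear programs with bounded variables. Optimization over $Q$ is tractable, while the $g_j$ are numerous and are found by a separation oracle. Dualizing them solves the convexified problem, whose feasible set is $K\cap P$, with

$$
K=\operatorname{conv}Q,\qquad P=\{y\in I: g_j(y)\le0\text{ for all }j\in L\}.
$$

We assume that $K\cap P\ne\emptyset$. No Slater condition is needed.

For $\varepsilon\in(0,1)$, a point $\hat\pi\in K$ is called *$\varepsilon$-feasible* if

$$
g_j(\hat\pi)\le\varepsilon G_j\ \text{ for all }j\in L,\qquad\text{where } G_j=\max\Big\{0,\ \max_{I}g_j\Big\}. \tag{2}
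$$

For covering inequalities this is the usual relative error. For instance, a subtour constraint $p(\delta(S))\ge2$ becomes $\hat\pi(\delta(S))\ge2(1-\varepsilon)$, however many edges the cut has. We concentrate on (2), and deal with the objective by bisection in Corollary 4.3.

The set $Q$ is accessed through *subproblems* of the form

$$
\max_{p\in K}\ \sum_{e=1}^m h_e(p_e), \tag{3}
$$

where each $h_e:[0,1]\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous, and finite on $(0,1)$. A solver returns an exact maximizer of its own choosing. Linear $h_e$ give the ordinary Lagrangian subproblem for affine data. Nonlinear ones allow proximal, entropic and barrier terms. Problem (3) is efficiently solvable over flow polytopes, totally unimodular systems and polymatroids [HS90, Gro91, CKL+22], although for other sets it can be more expensive than linear optimization.

Dynamic dualization goes back to Balas and Christofides [BC81], and Lucena [Luc05] describes its use in combinatorial optimization. Primal-dual convergence was proved by Belloni and Sagastizábal [BS09] for bundle steps, and by Emiel and Sagastizábal [ES08] for subgradient steps. The analysis in [ES08], which is our starting point, is asymptotic. It leaves open what an exponential number of constraints costs in subproblems.

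In this regime the general bounds known to us are at least linear in $m$. Exponential potential methods [PST95] use about $\rho\,\varepsilon^{-2}\log n$ linear subproblems, where the width $\rho$ measures how far a constraint can be oversatisfied. Klein and Young [KY15] proved this optimal for Dantzig–Wolfe-type methods in a range of parameters. Cutting plane methods [Vai96, LSW15] avoid the dependence on $n$, but make about $m$ calls. When $K$ is a simplex, Diakonikolas and Kornowski [DK26] recently solved covering problems in $O(\varepsilon^{-1}\log m\,\log(mn/\varepsilon))$ iterations, independently of the width. For $n=2^{\Omega(m)}$ this is again at least linear in $m$.

Averaging solutions of linear subproblems cannot do better. If $Q$ consists of the unit vectors and $g_e(p)=1-mp_e$, then all $m$ vertices must be generated.

We show that with subproblems (3) the answer is about $\sqrt m$. Put $\Lambda=\ln(8m/\varepsilon)$.

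- For every family of convex constraints, $O(\sqrt m\,\Lambda^{3/2}/\varepsilon)$ subproblems suffice (Theorem 4.2).
- For affine constraints, $O(\Lambda(\Lambda+\log n)/\varepsilon)$ subproblems also suffice (Theorem 4.5).
- For fixed $\varepsilon$, every method needs $\Omega(\min\{\log n/\log m,\ \sqrt m/\log^2m\})$ subproblems on some instance with set covering constraints and a convex set $Q$ (Theorem 5.2).

The first and third statements are the main results. The second carries the bound of [DK26] from the simplex to an arbitrary $K$, and is included to complete the picture.

Our method has the three blocks of [ES08]: dual, primal, and constraints management. Its skeleton is the level method [LNN95] with a non-Euclidean prox function [BN05], smoothed as in [Nes05] and accelerated as in [Lan15]. The new ingredient is Lemma 4.1. There the cuts bound each product of a price and a primal coordinate by a constant, and this bound replaces a global Lipschitz constant. The lower bound hides a chain behind a Euclidean ball, in the spirit of lower bounds for parallel optimization [Nem94, BJL+19]. Here the hiding fails too often for a union bound, so we use a rewinding argument.

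Section 2 collects basic facts, and Section 3 explains how index sets are chosen. The upper bounds are proved in Section 4 and the lower bound in Section 5. Some remarks close the paper.

We write $|\cdot|$ for the Euclidean norm, $\log$ for the logarithm in base 2, and $q(S)=\sum_{e\in S}q_e$. Square roots of vectors and inequalities between vectors are taken componentwise.

## 2. Preliminary results and basic facts

We repeatedly use the inequality

$$
t\ln(t/t')-t+t'\ \ge\ (\sqrt t-\sqrt{t'})^2\qquad(t\ge0,\ t'>0), \tag{4}
$$

which follows from $\ln x\ge1-1/x$ at $x=\sqrt{t/t'}$.

### 2.1. Scaling

We assume that no variable is identically $0$, or identically $1$, on $K$. Such variables can be eliminated at the cost of one subproblem. Indeed, because of the infinite slopes, they are exactly the coordinates equal to $0$ or $1$ at the maximizer for $h_e(t)=\sqrt t+\sqrt{1-t}$.

Let $p^0$ solve (3) with $h_e(t)=\ln t+\ln(1-t)$. Put $d=2m$, and define an affine map $\sigma:I\to\mathbb R^d_+$ by

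$$
\sigma(p)=\frac1d\left(\frac{p_e}{p_e^0},\ \frac{1-p_e}{1-p^0_e}\right)_{e=1,\dots,m}.
$$

By the definition of $\sigma$ and the optimality condition for $p^0$,

$$
\sigma(p^0)=(1/d,\dots,1/d),\qquad \sum_{i=1}^d\sigma_i(p)\le1\quad\text{for all }p\in K. \tag{5}
$$

A separable concave function of $\sigma(p)$ is also a separable concave function of $p$.

### 2.2. Primal intermediate results

For $J\subseteq L$, let $P_J=\{y\in I:g_j(y)\le0,\ j\in J\}$, and define the set of *valid prices*

$$
\mathcal A_J=\{a\in\mathbb R^d_+:\ \langle a,\sigma(y)\rangle\ge1\text{ for all }y\in P_J\}.
$$

This set is closed, convex and nonempty, and $\mathcal A_J\subseteq\mathcal A_L$.

Prices play the role of aggregated multipliers. If $g_j$ is affine and $G_j>0$, then $G_j-g_j$ is a nonnegative combination of the functions $p_e$ and $1-p_e$. Hence

$$
g_j(p)=G_j\big(1-\langle a_j,\sigma(p)\rangle\big)\quad\text{for some }a_j\ge0, \tag{6}
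$$

and convex combinations of these $a_j$, $j\in J$, belong to $\mathcal A_J$.

**Proposition 2.1.**

(i) *Suppose $P_J\neq\emptyset$. Let $u\in\mathbb R^d_+$ and $\nu=\inf_{a\in\mathcal A_J}\langle a,u\rangle$. Then $u\ge\nu\sigma(y)$ for some $y\in P_J$.*

(ii) *If $\hat\pi\in K$, $y\in P$ and $\sigma(\hat\pi)\ge(1-\varepsilon)\sigma(y)$, then $\hat\pi$ is $\varepsilon$-feasible.*

*Proof.* If (i) fails, then $u$ can be strictly separated from the closed convex set $\nu\sigma(P_J)+\mathbb R^d_+$. This gives $a\ge0$ with
$$0\le\langle a,u\rangle<\nu\min_{y\in P_J}\langle a,\sigma(y)\rangle .$$
Dividing $a$ by the minimum contradicts the definition of $\nu$.

In (ii), we have $\hat\pi_e\ge(1-\varepsilon)y_e$ and $1-\hat\pi_e\ge(1-\varepsilon)(1-y_e)$ for all $e$. Thus $\hat\pi=(1-\varepsilon)y+\varepsilon y'$ with $y'\in I$, and convexity of $g_j$ gives (2). ∎

### 2.3. Dual intermediate results

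Let $\tau=\varepsilon/(2\Lambda)$. For $v\in\sigma(K)$ and $a\in\mathbb R^d$, define

$$
\ell_v(a)=\langle a,v\rangle+\tau\sum_iv_i(1-\ln v_i),\qquad f(a)=\max_{v\in\sigma(K)}\ell_v(a).
$$

The function $f$ is a regularized dual function. One subproblem gives $f(a)$ and the unique maximizer $v(a)$.

**Proposition 2.2.** *For all $v\in\sigma(K)$ and $a\in\mathbb R^d$:*

(i) $\langle a,v\rangle\le\ell_v(a)\le\langle a,v\rangle+\varepsilon/2$;

(ii) $f(a)\ge1$ *if* $a\in\mathcal A_L$;

(iii) $\ell_v(a)\le f(a)-\tau\,\big|\sqrt v-\sqrt{v(a)}\big|^2$.

*Proof.* By (5), the sum in the definition of $\ell_v$ lies between $0$ and $1+\ln d\le\Lambda$. This gives (i). For (ii), apply (i) to $v=\sigma(z)$ with $z\in K\cap P$.

For (iii), note that $v(a)>0$, since $\sigma(p^0)>0$ and the entropy has infinite slope at $0$. The claim then follows from the first-order optimality condition at $v(a)$ and from (4). ∎

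## 3. Choosing index sets

A *bundle* is a finite set $\mathcal B\subseteq\sigma(K)$ that contains $\sigma(p^0)$. Given a bundle and an index set $J$, the master problem minimizes

$$
\Phi(a)=\sum_i\big[(1+a_i)\ln(1+a_i)-a_i\big]
$$

over the set

$$
\mathcal D_J(\mathcal B)=\{a\in\mathcal A_J:\ \langle a,v\rangle\le1-\varepsilon\text{ for all }v\in\mathcal B\}.
$$

We call the inequalities $\langle a,v\rangle\le1-\varepsilon$ *cuts*. By (5), every $a\in\mathcal D_J(\mathcal B)$ satisfies

$$
\sum_ia_i\le d(1-\varepsilon),\qquad 0\le\Phi(a)\le d\Lambda,\qquad(1+a_i)v_i\le2\ \text{ for all }i\text{ and all }v\in\mathcal B. \tag{7}
$$

The second bound uses $\Phi(a)\le\sum_ia_i\ln(1+a_i)$.

The separation oracle takes $y\in I$ and returns at least one violated constraint, unless $y\in P$. Nothing is assumed about the size of the violation.

**Constraints management block.** Given $\mathcal B$ and any index set $J$, distinguish two cases.

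(a) *No $a\in\mathcal A_J$ satisfies all the cuts strictly.* By the minimax theorem there is $\hat\pi\in K$, with $\sigma(\hat\pi)\in\operatorname{conv}\mathcal B$, such that $\langle a,\sigma(\hat\pi)\rangle\ge1-\varepsilon$ on $\mathcal A_J$. Using Proposition 2.1(i), choose $y\in P_J$ with $\sigma(\hat\pi)\ge(1-\varepsilon)\sigma(y)$.

(b) *Some $a\in\mathcal A_J$ does.* Let $\bar a$ solve the master problem. By strict feasibility, the cuts have Lagrange multipliers $\mu_v\ge0$. Put $u=\nabla\Phi(\bar a)+\sum_v\mu_vv\ge0$. Since $\bar a$ minimizes $\langle\cdot,u\rangle$ on $\mathcal A_J$, we can choose $y\in P_J$ with $u\ge\langle\bar a,u\rangle\,\sigma(y)$.

Call the separation oracle at $y$. If it returns constraints, add them to $J$ and repeat the block. Otherwise, in case (a) stop the whole method with output $\hat\pi$, and in case (b) return $\bar a$ as the *center* of $\mathcal B$.

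**Proposition 3.1.** *The block ends after finitely many separation calls. If it stops the method, then $\hat\pi$ is $\varepsilon$-feasible. Otherwise $\bar a\in\mathcal D_L(\mathcal B)$, and*

$$
\Phi(a)\ge\Phi(\bar a)+\big|\sqrt{1+a}-\sqrt{1+\bar a}\,\big|^2\qquad\text{for all }a\in\mathcal D_L(\mathcal B). \tag{8}
$$

*Proof.* Since $y\in P_J$, each repetition enlarges $J$. At the end $y\in P$, so case (a) follows from Proposition 2.1(ii).

In case (b), let $a\in\mathcal D_L(\mathcal B)$. Then $\langle a,\sigma(y)\rangle\ge1$, so $\langle a,u\rangle\ge\langle\bar a,u\rangle$. By complementary slackness,
$$
\langle\nabla\Phi(\bar a),a-\bar a\rangle\ge\sum_v\mu_v\big(1-\varepsilon-\langle a,v\rangle\big)\ge0 .
$$
Together with (4), this gives (8). ∎

By (8), the center does not depend on $J$. Any indices may therefore be dropped between two executions of the block.

## 4. Primal-dual complexity results

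### 4.1. A bound independent of the number of constraints

Let $\theta=\varepsilon/(30\sqrt{d\Lambda})$. Start from $\mathcal B=\{\sigma(p^0)\}$, let $x$ be its center, and add $v(x)$ to $\mathcal B$. The point $x$ is the current record point. Each iteration consists of the following steps.

1. Compute the center $a$ of $\mathcal B$. *Dual block:* set $\tilde x=(1-\theta)x+\theta a$. *Primal block:* add $v=v(\tilde x)$ to $\mathcal B$.
2. Compute the new center $a'$. *Dual block:* set $x'=(1-\theta)x+\theta a'$. *Primal block:* add $v'=v(x')$ to $\mathcal B$.
3. If $f(x')<f(x)$, replace $x$ by $x'$.

Throughout, $x\in\mathcal A_L$ and $v(x)\in\mathcal B$.

Call an iteration *complete* if the next iteration obtains its first center, denoted $a''$, without stopping. A complete iteration is *good* if

$$
\big|\sqrt{1+a'}-\sqrt{1+a}\,\big|\le H\quad\text{and}\quad\big|\sqrt{1+a''}-\sqrt{1+a'}\,\big|\le H,\qquad\text{where }H^2=\frac{\varepsilon\tau}{450\,\theta}.
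$$

**Lemma 4.1.** *In a good iteration that starts at $x$,*
$$f(x')\le(1-\theta)f(x)+\theta(1-\varepsilon/4).$$

*Proof.* Let $u=v(x)$, and define vectors $k,k'$ by
$$k_i=\big|\sqrt{v'_i}-\sqrt{v_i}\big|,\qquad k'_i=\big|\sqrt{v_i}-\sqrt{u_i}\big|.$$
Since $x'-\tilde x=\theta(a'-a)$, Proposition 2.2(iii) at $\tilde x$ gives

$$
f(x')=\ell_{v'}(\tilde x)+\theta\langle a'-a,v'\rangle\le\ell_v(x')+\theta\langle a'-a,v'-v\rangle-\tau|k|^2 .
$$

Next, $\ell_v(x')=(1-\theta)\ell_v(x)+\theta\ell_v(a')$. We bound $\ell_v(x)$ by Proposition 2.2(iii). Since $a'$ satisfies the cut given by $v$, we also have $\ell_v(a')\le1-\varepsilon/2$. Hence

$$
f(x')\le(1-\theta)f(x)+\theta\Big(1-\frac\varepsilon2\Big)+\theta\langle a'-a,v'-v\rangle-\tau|k|^2-(1-\theta)\tau|k'|^2. \tag{9}
$$

We estimate the inner product one coordinate at a time, omitting the index $i$. Let $b,b',b''$ be the square roots of $1+a$, $1+a'$, $1+a''$. Put $\beta=|b'-b|$ and $\beta'=|b''-b'|$. Then

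$$
|a'-a|\,|v'-v|=\beta k\,(b+b')(\sqrt v+\sqrt{v'})\le\beta k\,(2b''+\beta+2\beta')(\sqrt v+\sqrt{v'}).
$$

The center $a''$ satisfies the cuts given by $v$ and $v'$. By (7),
$$2b''(\sqrt v+\sqrt{v'})\le4\sqrt2 .$$
All three centers satisfy the cut given by $u$, so $\beta\sqrt u\le\sqrt2$ and $\beta'\sqrt u\le\sqrt2$. Since $\sqrt v+\sqrt{v'}\le2\sqrt u+2k'+k$, it follows that

$$
(\beta+2\beta')(\sqrt v+\sqrt{v'})\le6\sqrt2+3H(2k'+k).
$$

Each coordinate therefore contributes at most $15\beta k+3H^2(k'^2+2k^2)$. Summing and using the Cauchy–Schwarz inequality,

$$
\langle a'-a,v'-v\rangle\le15H|k|+3H^2|k'|^2+6H^2|k|^2 .
$$

Since $\theta H^2\le\tau/12$ and $\theta\le1/2$, the last three terms of (9) add up to at most

$$
15\theta H|k|-\frac\tau2|k|^2\le\frac{225\,\theta^2H^2}{2\tau}=\frac{\theta\varepsilon}4. \qquad∎
$$

**Theorem 4.2 (Any number of constraints).** *If $K\cap P\ne\emptyset$, the method stops with an $\varepsilon$-feasible point after at most*
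$$
170\,\frac{\sqrt m\,\Lambda^{3/2}}{\varepsilon}+4
$$
*subproblems. This holds for any exact separation oracle and any removal of indices between executions of the constraints management block.*

*Proof.* The quantity $f(x)-1+\varepsilon/4$ never increases. By Proposition 2.2 and (7), it is at most $d$ initially and at least $\varepsilon/4$ always. By Lemma 4.1, a good iteration multiplies it by at most $1-\theta$. So there are at most $\ln(4d/\varepsilon)/\theta=\Lambda/\theta$ good iterations.

The sets $\mathcal D_L(\mathcal B)$ are nested. By (8), $\Phi$ is nondecreasing along the sequence of centers. Moreover, $\Phi(a'')-\Phi(a)>H^2$ in every complete iteration that is not good. By (7), there are at most $d\Lambda/H^2$ such iterations.

Both counts equal $30\sqrt d\,\Lambda^{3/2}/\varepsilon$. At most one iteration that solves a subproblem is incomplete. Each iteration uses at most two subproblems, and the initialization, including $p^0$, uses two. Since $120\sqrt2<170$, the bound follows. The output is $\varepsilon$-feasible by Proposition 3.1. ∎

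**Corollary 4.3 (Optimization).** *Let $C^*=\max_{K\cap P}C$ and $R=\max_IC-\min_IC$. An $\varepsilon$-feasible point with $C(\hat\pi)\ge C^*-2\varepsilon R$ can be found with $\lceil\log(1/\varepsilon)\rceil+1$ runs of the method, each within the bound of Theorem 4.2.*

*Proof.* For a target $c\in[\min_IC,\max_IC]$, add the constraint $c-C(p)\le0$. Abort the run if some $P_J$ is empty, or if the run would exceed the bound of Theorem 4.2. An aborted run proves that $c>C^*$. Any other run returns an $\varepsilon$-feasible point with $C(\hat\pi)\ge c-\varepsilon R$. Run once with $c=\min_IC$, and then bisect. ∎

### 4.2. Fewer constraints

When $\log n$ is small compared with $\sqrt m$, it pays to keep one weight per constraint and to let the regularization depend on these weights. Couplings of this kind appear in [She17, BSW19, DK26], and the extrapolation step below goes back to [Pop80].

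In this subsection the $g_j$ are affine. Those with $G_j=0$ hold on all of $I$ and are discarded. The others have the form (6).

Put $\delta=\varepsilon/2$, $\eta=1/(50\Lambda)$ and $\tilde\sigma(p)=\sigma(p)+\delta\sigma(p^0)$. For $p\in K$, the entries of $\tilde\sigma(p)$ lie in $[\delta/d,2]$. On this interval the concave function $\phi(t)=t+(t/\Lambda)\ln(2/t)$ satisfies $t\le\phi(t)\le2t$ and $0\le\phi'(t)\le2$. Define

$$
s_j(p)=\langle a_j,\tilde\sigma(p)\rangle,\qquad S_j(p)=\sum_ia_{ji}\,\phi(\tilde\sigma_i(p)),\qquad\chi_j=S_j\,e^{1-s_j},
$$
$$
D_j(p,p')^2=\sum_ia_{ji}\Big(\sqrt{\tilde\sigma_i(p)}-\sqrt{\tilde\sigma_i(p')}\Big)^2 .
$$

**Lemma 4.4.** *Fix $j$ and $p,p',p''\in K$. Omit $j$, let primes indicate the point of evaluation, and put $D=D_j(p,p')$ and $D'=D_j(p',p'')$. Then*

$$
\Big[\chi'(s'-1)+\frac{e^{\eta(1-s')}-1}{\eta}\,S''\Big]+(\chi'-\chi)(s''-s')\le14D^2+28D'^2 .
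$$

*Proof.* Use the coordinates $\xi_i=\sqrt{a_{ji}\tilde\sigma_i}$ for $a_{ji}>0$, which range over a box. In these coordinates $D_j$ is the Euclidean distance. With $r=|\xi|$, we have $s=r^2$, $s\le S\le2s$ and $|\nabla S|\le4r$. In particular,
$$|s''-s'|\le2r'D'+D'^2,\qquad|S''-S'|\le4r'D'+2D'^2 .$$

Let $b=e^{(1-s')/2}$ and $\psi=2(b-1)$. Then $|\psi|\le2$, and $(e^{\eta(1-s')}-1)/\eta\le\psi$ because $\eta\le1/2$. The inequality $b\ln b\ge b-1$ gives $(1-s')e^{1-s'}-\psi\ge\psi^2/2$. So the bracket is at most

$$
-\tfrac12S'\psi^2+\psi(S''-S')\le-\tfrac12(r'\psi)^2+4|r'\psi|D'+4D'^2\le12D'^2 .
$$

For the other term, note that $0\le\chi\le2$ and
$$|\nabla(r\chi)|\le e^{1-s}(6s+4s^2)\le12 .$$
Hence $r'|\chi'-\chi|\le|r'\chi'-r\chi|+\chi|r-r'|\le14D$. Therefore
$$(\chi'-\chi)(s''-s')\le28DD'+2D'^2\le14D^2+16D'^2.\qquad∎$$

**Theorem 4.5 (Logarithmic dependence on $n$).** *If the $g_j$ are affine and explicitly known, and $K\cap P\neq\emptyset$, then an $\varepsilon$-feasible point can be found with $T+1$ subproblems, where $T=\lceil100\Lambda(\Lambda+\ln 3n)/\varepsilon\rceil$.*

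*Proof.* Let $J=\{j:\delta\langle a_j,\sigma(p^0)\rangle<1\}$. For $j\notin J$ we have $s_j\ge1$ on $K$. For $j\in J$, (5) gives $s_j\le d/\delta+1\le e^\Lambda$ on $K$. All sums below run over $J$.

Start from $p^0$, with $W_j^0=1$ and $X_j^0=0$. Put
$$F_t(p)=\sum_j X_j^t\big(s_j(p)-1\big)+\sum_j W_j^tS_j(p).$$
Let $p^{t+1}$ maximize $F_t(p)+\eta\sum_j W_j^t\chi_j(p^t)(s_j(p)-1)$ over $K$, which is a subproblem (3). Then set

$$
X_j^{t+1}=X_j^t+\eta W_j^t\chi_j(p^{t+1}),\qquad W_j^{t+1}=W_j^t\,e^{\eta(1-s_j(p^{t+1}))}.
$$

By (4), the objective of this subproblem at any $p\in K$ lies below its maximum by at least $50\eta\sum_j W_j^tD_j(p,p^{t+1})^2$. Substituting the updates gives

$$
F_{t+1}(p)\le F_t(p^{t+1})+\eta\sum_j W_j^t\big[E_j-50D_j(p,p^{t+1})^2\big],
$$

where $E_j$ is the left-hand side in Lemma 4.4 for the triple $(p^t,p^{t+1},p)$.

Define $M_t(p)=F_t(p)+14\eta\sum_j W_j^tD_j(p,p^t)^2$. Since $14W_j^{t+1}\le22W_j^t$, the lemma yields $M_{t+1}(p)\le M_t(p^{t+1})$ for all $p\in K$. Thus, for $z\in K\cap P$ and $j\in J$,

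$$
W_j^T\le M_T(z)\le\max_KM_0\le3ne^\Lambda .
$$

Let $\bar p$ be the average of $p^1,\dots,p^T$. Then $W_j^T=e^{\eta T(1-s_j(\bar p))}$, so $s_j(\bar p)\ge1-\delta$ by the choice of $T$. Finally, $\hat\pi=(\bar p+\delta p^0)/(1+\delta)$ satisfies
$$\langle a_j,\sigma(\hat\pi)\rangle=\frac{s_j(\bar p)}{1+\delta}\ge1-\varepsilon$$
for every $j$, whether or not $j\in J$. ∎

## 5. A matching lower bound

The notation of this section is independent of Section 4. Let $m\ge10$, and put

$$
s=\lfloor\log(m/5)\rfloor,\qquad r=\frac{1-\varepsilon}2,\qquad N=\left\lfloor\min\Big\{\frac{\log n}{s},\ \frac{r^2\,2^{s/2}}{384\,s^2}\Big\}\right\rfloor,\qquad\gamma=\frac{r^2}{2N}.
$$

We may assume $N\ge4$, since Theorem 5.2 is vacuous otherwise.

### 5.1. The instances

A *word* is a sequence $w=(w_1,\dots,w_N)$ of blocks $w_k\in\{0,1\}^s$. Let $o_0=3\cdot2^s$, and for $k\ge1$ let $o_k$ be the integer with binary digits $w_k$. For a nonempty binary string $b$, let $[b]$ be the integer with binary digits $1b$, and let $\bar b$ be $b$ with its last digit flipped. With $b$ ranging over the nonempty prefixes of $w_k$, define

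$$
A_k=\{o_{k-1}+[b]\},\qquad B_k=\{o_{k-1}+[\bar b]\},\qquad U_k=\bigcup_{i\le k}(A_i\cup B_i).
$$

The sets $A_k$ and $B_k$ are disjoint $s$-element subsets of $\{1,\dots,m\}$. They label the edges of a path in a binary tree and the edges that leave this path, respectively.

There is one set covering constraint for each word:

$$
g_w(p)=1-p(\Gamma(w))\le0,\qquad\Gamma(w)=B_1\cup\dots\cup B_N\cup\{o_{N-1}+[w_N]\}. \tag{10}
$$

This family has $2^{sN}\le n$ members, each with $G_w=1$.

The set $A_1\cup\dots\cup A_N$ of a word $w$ meets $\Gamma(w')$ for every word $w'$. If $w'=w$, it contains the last element listed in (10). Otherwise, consider the first digit at which the words differ, say in block $k$. The two words have the same offset $o_{k-1}$, so this digit gives an element of $A_k(w)\cap B_k(w')$.

The domain depends on a hidden word $w$. For $k\le N$, let $K_k$ consist of the points

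$$
p=q+\sum_{i\le k}\omega_i\mathbf 1_{A_i}\in I
$$

such that

$$
q\ge0,\qquad\omega_1\ge\dots\ge\omega_k\ge0,\qquad\sum_{i\le l}q(B_i)\le\gamma l\ \text{ for all }l\le k, \tag{11}
$$

$$
|q|^2+2\gamma\sum_{i\le k}\omega_i\le r^2. \tag{12}
$$

Each $K_k$ is compact and convex, and depends only on $w_1,\dots,w_k$. The instance has $Q=K_N$.

Call $w$ *regular* if its $2N$ sets $A_k,B_k$ are pairwise disjoint. In that case, $q=0$ and $\omega\equiv1$ give a point of $Q$ that satisfies all the constraints (10). So the instance is feasible.

A uniformly random word is regular with probability at least $1-2s^2N^22^{-s}\ge7/8$. Indeed, the labels of block 1 exceed all other labels. For $2\le k<k'$, a given label of block $k$ equals a given label of block $k'$ with probability at most $2^{-s}$, as one sees by varying $w_{k-1}$.

### 5.2. Answering from a prefix

Fix a query $h=(h_e)$ and an index $k\in\{0,\dots,N-1\}$. For $\lambda\ge0$, let $t_e(\lambda)$ be the least maximizer of $h_e(t)-\lambda t^2$ on $[0,1]$. This function is nonincreasing and right-continuous, and it tends to $0$ as $\lambda\to\infty$. So there is a least $\bar\lambda\ge0$ with
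$$\sum_{e\notin U_k}t_e(\bar\lambda)^2\le2s+1 .$$
Define the *envelope* $\bar q$ by $\bar q_e=t_e(\bar\lambda)$ for $e\notin U_k$, and $\bar q_e=0$ otherwise. It depends only on $h$ and $w_1,\dots,w_k$.

Next, let $(q,\omega)$ give a maximizer of $h(p)=\sum_eh_e(p_e)$ over $K_{k+1}$. Taking $\omega=0$ and a small constant $q$ satisfies (11), satisfies (12) strictly, and has finite objective. Hence (12) has a Lagrange multiplier $\lambda\ge0$, and $(q,\omega)$ maximizes

$$
\mathcal L(q,\omega)=h(p)-\lambda\Big(|q|^2+2\gamma\sum_i\omega_i-r^2\Big)
$$

subject to the remaining constraints.

In this maximization, each $q_e$ with $e\notin U_{k+1}$ ranges freely over $[0,1]$. So we may take $q_e=t_e(\lambda)$ for these $e$. This is automatic if $\lambda>0$, and it can only decrease $q$ if $\lambda=0$. We call the resulting point the *$k$-th answer* to $h$, making all choices as functions of $h$ and $w_1,\dots,w_{k+1}$.

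We must have $\lambda\ge\bar\lambda$. Otherwise $\sum_{e\notin U_k}t_e(\lambda)^2>2s+1$, and removing the at most $2s$ terms of block $k+1$ would give $|q|^2>1$, contradicting (12). Therefore

$$
q_e\le\bar q_e\qquad\text{for all }e\notin U_{k+1}. \tag{13}
$$

**Lemma 5.1.** *Suppose that $w$ is regular and that*

$$
\sum_{i=k+2}^{l}\bar q(A_i\cup B_i)\le\gamma\,(l-k-1)\qquad\text{for }l=k+2,\dots,N. \tag{14}
$$

*Then the $k$-th answer $p$ maximizes $h$ over $Q$. If $k\le N-2$, it is not $\varepsilon$-feasible.*

*Proof.* Extend $\omega$ by zeros. By (13) and (14), the inequalities (11) hold for all $l\le N$, so $p\in Q$. If $k\le N-2$, then $\omega_N=0$, and
$$p(\Gamma(w))\le\gamma N+r<2r=1-\varepsilon .$$
This proves the second assertion.

For optimality, let $p'\in Q$ be given by $(q',\omega')$. Let $e\in A_i$ with $i\ge k+2$. Since $q_e=t_e(\lambda)$, concavity gives $h_e(t)\le h_e(q_e)+2\lambda q_e(t-q_e)$ on $[0,1]$. Consequently

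$$
h_e(q'_e+\omega'_i)-\lambda q_e'^2\le h_e(q_e)-\lambda q_e^2+2\lambda q_e\omega'_i .
$$

Form $(q'',\omega'')$ by replacing these entries $q'_e$ with $q_e$ and deleting $\omega'_i$ for $i\ge k+2$. This pair satisfies every constraint defining $K_{k+1}$, except possibly (12). Summing the last inequality, we obtain

$$
h(p')\le\mathcal L(q',\omega')\le\mathcal L(q'',\omega'')+2\lambda\sum_{i\ge k+2}\omega'_i\big(q(A_i)-\gamma\big).
$$

By (13) and (14), the partial sums of $q(A_i)-\gamma$ starting at $i=k+2$ are nonpositive. Since $\omega'$ is nonnegative and nonincreasing, Abel summation shows that the last term is nonpositive. Hence $h(p')\le\mathcal L(q,\omega)=h(p)$. ∎

### 5.3. Counting subproblems

**Theorem 5.2 (Lower bound).** *Let $\varepsilon\in(0,1)$, $m\ge10$, and*
$$
0\le T\le\frac12\min\Big\{\frac{\log n}{\log m},\ \frac{(1-\varepsilon)^2\sqrt m}{5000\,\log^2m}\Big\}-3 .
$$
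*Consider any randomized method that knows the constraints (10) and accesses $Q$ only through at most $T$ subproblems (3). There are a compact convex set $Q\subseteq I$ meeting $P$, and an exact solver for $Q$, such that the method returns an $\varepsilon$-feasible point with probability at most $1/4$.*

*Proof.* Since $s\le\log m$ and $2^s\ge m/10$, the hypothesis gives $T+2\le N/2$.

Fix the random seed of the method. We may assume that it makes exactly $T$ queries. Once it has produced its output $\hat\pi$, let it make one more query, $h(p)=-|p-\hat\pi|^2$, followed by arbitrary ones. If $\hat\pi\in Q$, the only correct answer to query $T+1$ is $\hat\pi$. Extend the method arbitrarily so that it specifies a next query for every finite list of answers, correct or not.

*The rewinding process.* Draw $w$ uniformly, and start with an empty list. At each time $k=0,\dots,N-1$, do the following.

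1. Let $h^k$ be the method's next query, given the answers in the list. Append its $k$-th answer, together with the stamp $k$ and the envelope $\bar q^k$.
2. For each entry with stamp $\kappa<k$, check its inequality (14) at $l=k+1$. If some entries fail, delete the oldest of them and all later entries.

At the start of time $k$, the list depends only on $w_1,\dots,w_k$. The same is therefore true of $\bar q^k$.

Every entry of the final list satisfies all its inequalities (14). If $w$ is regular, Lemma 5.1 shows that the final list is an execution of the method on $Q$ with exact answers.

These answers depend only on $w$ and on the queries made so far, and not otherwise on the seed. Indeed, once the earlier surviving entries are in place, the next entry can be deleted only by its own test, and the same query is then answered again at the next time. This rule defines the solver. If time runs out, the solver returns any maximizer.

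Suppose that $w$ is regular and the final list has at least $T+2$ entries. Then entry $T+1$ has stamp at most $N-2$, so it is not $\varepsilon$-feasible, and the method fails. It remains to show that few entries are deleted.

*The number of deletions.* Fix a stamp $\kappa$, and put
$$Y_j=\sum_{i=\kappa+2}^{\kappa+1+j}\bar q^\kappa(A_i\cup B_i).$$
To define $Y_j$ for all $j$, extend $w$ by further independent random blocks. Let $\Delta_\kappa$ be the least $j$ with $1\le j\le N-\kappa-1$ and $Y_j>\gamma j$, and let $\Delta_\kappa=0$ if there is none.

A deletion caused by stamp $\kappa$ can occur only at time $\kappa+\Delta_\kappa$. It removes at most $\Delta_\kappa+1\le2\Delta_\kappa$ entries. So the final list has at least $N-2\sum_\kappa\Delta_\kappa$ entries.

Condition on $w_1,\dots,w_\kappa$, which fixes $\bar q^\kappa$. The term of index $i$ in $Y_j$ depends only on $w_{i-1}$ and $w_i$, and these blocks are independent of the conditioning. Each of its $2s$ labels takes any given value with probability at most $2^{-s}$. Since $|\bar q^\kappa|^2\le3s$, the second moment of this term is at most
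$$V=12\,s^32^{-s}.$$
The choice of $N$ gives $V/\gamma^2\le1/(3072\,s)$.

Terms whose indices differ by at least 2 are independent. Hence
$$\mathbb EY_j\le j\sqrt V\le\gamma j/4,\qquad\operatorname{Var}Y_j\le3jV .$$
If $j/2<\Delta_\kappa\le j$, then $Y_j>\gamma j/2$. By Chebyshev's inequality, this has probability at most $48V/(\gamma^2j)$. Since $\Delta_\kappa\le N\le2^s$, summing over $j=1,2,4,\dots,2^s$ gives

$$
\mathbb E\,\Delta_\kappa\le\frac{48\,(s+1)V}{\gamma^2}\le\frac1{32}.
$$

By Markov's inequality, the final list has more than $N/2$ entries with probability at least $7/8$. Thus, for every seed, with probability at least $3/4$ the word is regular and the method fails. Averaging over seeds gives a regular word on which the method fails with probability at least $3/4$. ∎

Theorems 4.2, 4.5 and 5.2 together give the following characterization.

**Corollary 5.3 (Exact order).** *Fix $\varepsilon\in(0,1)$. Consider feasible problems with $m$ variables and at most $n$ known affine constraints, where $n\ge2$. The worst-case number of subproblems (3) needed to find an $\varepsilon$-feasible point is $\min\{\log n,\sqrt m\}$, up to factors polylogarithmic in $m$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.*

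## Concluding Remarks

The number of regularized subproblems grows like $\log n$ until $n$ is about $2^{\sqrt m}$, and further constraints add nothing beyond logarithmic factors. The upper bound of Theorem 4.2 needs only bounded variables, convexity, feasibility and an exact separation oracle. The lower bound shows that polylogarithmic width-independent bounds, available for explicit covering programs, do not extend to general exponential families, even with 0–1 coefficients.

The results have the following limits.

- Only subproblems are counted, and all computations are exact. The loop of Section 3 is finite, but we prove no polynomial bound on its number of separation calls.
- The bounds match for fixed $\varepsilon$. The optimal joint dependence on $m$ and $\varepsilon$ remains open.
- The hard domains in Section 5 involve one convex quadratic inequality. We have not proved the lower bound for 0–1 polytopes.
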